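\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\wtwo}{\mathrm{W}[2]}
\newcommand{\phr}{Phragm{\'e}n}
\newcommand{\lab}[1]{\textsf{#1}}

\begin{document}
\title{Robustness of Greedy Approval Rules with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the robustness of GreedyPAV and of \phr's sequential rule depends on the number of voters. Faliszewski, Gawron, and Kusek showed, using $\Theta(k^2)$ voters, that one approval can replace all $k$ members of the winning committee. First, we show that four voters and a suitable tie-breaking order suffice for every $k$, whereas with three voters only a constant number of members can be replaced. PAV itself behaves differently: with $n$ voters, the maximum over all committee sizes is $n^{(1/2+o(1))n}$. Second, we consider deciding if a given number of added (or removed) approvals can change the committee. For PAV, this problem is known to be fixed-parameter tractable in the number of voters. We show that for both greedy rules it is $\wtwo$-hard when the tie-breaking order is part of the input, and fixed-parameter tractable when this order keeps identically approved candidates together.
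\end{abstract}

\section{Introduction}

We ask how many voters it takes to make a greedy approval rule fragile. Elections with few voters and many candidates arise, for example, when a small panel draws up a long shortlist. They are also a standard tractable case in the study of voting, because $n$ voters can distinguish only $2^n$ types of candidates.

Proportional approval voting (PAV) is $\np$-hard to compute, and GreedyPAV and \phr{} are its usual polynomial-time substitutes. Faliszewski, Gawron, and Kusek~\cite{fgk22} analyzed their robustness in the framework of Bredereck et al.~\cite{bre21}, which has two worst-case measures:
\begin{enumerate}
\item The \emph{robustness level} is the number of committee members that one added or removed approval can replace. For both greedy rules it equals the committee size $k$, just as it does for PAV~\cite{gf19}.
\item The \emph{robustness radius} of an election is the number of such operations needed to change the outcome. Computing it is $\np$-hard for both greedy rules, again just as for PAV.
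\end{enumerate}
These results suggest that nothing is lost in robustness when PAV is replaced by a greedy rule. However, the proofs use electorates that grow with the committee. For instance, the election that witnesses level $k$ in~\cite{fgk22} has $2k(k-1)+1$ voters. We find that for small electorates the greedy rules are worse than PAV under both measures.

\paragraph{Our Contribution.}
For GreedyPAV and \phr{} we find the exact number of voters at which the robustness level becomes unbounded. It is $k$ with four voters (Theorem~\ref{thm:four}) and $O(1)$ with three (Theorem~\ref{thm:three}). For PAV the level is bounded for every fixed number $n$ of voters, and its maximum over all $k$ is $n^{(1/2+o(1))n}$ (Theorem~\ref{thm:pav}).

Our main technical result is that, for both greedy rules and both operations, \textsc{Robustness-Radius} is $\wtwo$-hard when parameterized by the number of voters (Theorems~\ref{thm:phr} and~\ref{thm:gpav}). For PAV, Gawron and Faliszewski~\cite{gf19} showed that it is fixed-parameter tractable (FPT). So, under this parameterization, the polynomial-time rules are harder to audit than the $\np$-hard one. As in~\cite{fgk26}, the tie-breaking order is part of the input. This matters: the problem is FPT if identically approved candidates are consecutive in the order (Proposition~\ref{prop:alg}).

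\paragraph{Related Work.}
The closest works are~\cite{fgk22,gf19} and their joint extended version~\cite{fgk26}. They do not determine robustness levels for a given number of voters. Misra and Sonar~\cite{ms19} study the parameterized complexity of the radius for the Chamberlin--Courant rule. Janeczko and Faliszewski~\cite{jf23} consider ties, Zech et al.~\cite{zech24} seek a winning committee close to an earlier one, and Kehne et al.~\cite{kehne25} design stable randomized rules. Fitzsimmons et al.~\cite{fhh25} prove $\mathrm{P}$-hardness of several sequential rules. Our reductions also make such rules carry out a computation, but the number of voters cannot depend on its length.

Janson and \"Oberg~\cite{jo17} study our two greedy rules as dynamical systems, with fixed votes and a growing number of seats. We share this viewpoint, but their interest is in limiting seat shares. Our upper bound for PAV adapts proximity arguments from integer programming~\cite{cook86,hs90}, and our lower bound rests on the ill-conditioned matrices of Alon and V\~u~\cite{av97}.

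\section{Preliminaries}

We write $[t]$ for $\{1,\ldots,t\}$ and $a+[t]$ for $\{a+1,\ldots,a+t\}$. For parameterized complexity, see Cygan et al.~\cite{cygan15}.

\subsection{Approval Elections and Multiwinner Rules}

An election $E=(C,V)$ has $m$ candidates and $n$ voters, and it comes with a tie-breaking order over $C$. The \emph{type} of a candidate is the set of its supporters, that is, of the voters who approve it. Candidates of the same type are \emph{clones}. The \emph{satisfaction} $u_v$ of voter $v$ with a (partial) committee is the number of its members that she approves.

PAV outputs all size-$k$ committees that maximize $\sum_v H(u_v)$, where $H(u)=1+\frac12+\cdots+\frac1u$. GreedyPAV elects candidates one at a time, each time taking one with the highest \emph{score}, which is the sum of $1/(u_v+1)$ over its supporters. Under \phr, voters start with no money and earn it at unit rate. As soon as the supporters of an unelected candidate jointly hold one unit, they spend it to buy this candidate. Unapproved candidates come last. Both greedy rules resolve ties by the tie-breaking order and stop after $k$ candidates.

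\begin{lemma}\label{lem:dom}
Suppose that the type of $c$ is a proper subset of the type of $c'$. Under either greedy rule, as long as $c'$ is unelected, $c$ is neither elected nor tied for being elected.
\end{lemma}
\begin{proof}
For GreedyPAV, $c'$ has a higher score. For \phr, suppose that $c$ is affordable at time $t$. As time approaches $t$ from below, the money of each voter tends to a positive limit. Hence $c'$ was affordable strictly before $t$.
\end{proof}

\subsection{Robustness of Multiwinner Voting Rules}

An \textsc{Add} (\textsc{Remove}) operation adds (removes) one approval and keeps the tie-breaking order.

\begin{definition}
The robustness level $\ell_\calR(n,k)$ of a rule $\calR$ is the maximum of $\min_{W'\in\calR(E',k)}|W\setminus W'|$ over all elections $E$ with at most $n$ voters, all $E'$ obtained from $E$ by one operation, and all $W\in\calR(E,k)$.
\end{definition}

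The lower bounds in Theorems~\ref{thm:four} and~\ref{thm:pav} hold for each of the two operations separately.

\begin{definition}
Let \textsc{Op} be \textsc{Add} or \textsc{Remove}. An instance of $\calR$-\textsc{Op-Robustness-Radius} consists of an election $E$, a committee size $k$, and a budget $B$. The question is whether at most $B$ operations \textsc{Op} can produce an election $E'$ with $\calR(E',k)\ne\calR(E,k)$.
\end{definition}

\section{Robustness Level}

The third rule of~\cite{fgk22}, GreedyCC, has level at most $n$. Indeed, it elects at most $n$ candidates with a positive score, so its committee always contains the first $k-n$ candidates of the tie-breaking order. No such bound holds for our two rules. To show this, we clone the candidates in the $2\times2$ case of the grid election from~\cite{fgk26}.

\begin{theorem}\label{thm:four}
If $\calR$ is GreedyPAV or \phr, then $\ell_\calR(4,k)=k$ for every $k$.
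\end{theorem}
\begin{proof}
The voters are $1,2,3,4$, and we write $12$ for the type $\{1,2\}$, and so on. Election $E$ has $k$ candidates of each of the types $12$, $13$, $24$, $34$, in this tie-breaking order. In $E'$, voter $2$ also approves one candidate $c$ of type $13$. We show that only types $12$ and $34$ are elected in $E$, and that neither is elected in $E'$. Exchanging $E$ and $E'$ gives the result for \textsc{Remove}.

In $E$, all candidates are initially tied, so both rules elect type $12$. Then $34$ is the unique best type. Afterwards the voters again have equal satisfaction (or no money), and the pattern repeats.

In $E'$, both rules elect $c$ first. Under GreedyPAV, the satisfactions are then $(1,1,1,0)$. The best types are $24$ and $34$, and $24$ wins the tie. This gives $(1,2,1,1)$, where the best types are $13$ and $34$, and $13$ wins the tie. This gives $(2,2,2,1)$, and the pattern repeats.

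Under \phr, $c$ is bought at time $1/3$. At time $2/3$, types $24$ and $34$ become affordable and $24$ wins the tie. From then on, the two voters who did not pay last are strictly richer than the other two. So types $13$ and $24$ alternate, at times $5/6+j/2$ and $7/6+j/2$ for $j=0,1,\ldots$
\end{proof}

The effect does not need a fixed tie-breaking order. Under parallel-universes tie-breaking, which outputs every committee reachable by resolving ties somehow, eight voters give \textsc{Add} level $k$ for \phr{} and at least $k-2$ for GreedyPAV. To see this, give each voter $i$ of $E$ a twin $i'$ to obtain $E_0$. Let voter $2$ approve $c$ to obtain $E_1$, and let voter $4$ also approve $c$ to obtain $E_2$. \phr{} can alternate $12$ and $34$ in $E_0$, but in $E_1$ the sequence $c,24,13,24,\ldots$ is forced. GreedyPAV can elect $c,24,34,12,34,12,\ldots$ in $E_1$. In $E_2$ it is forced to elect $c,24,13,24,\ldots$, because, alternately, only $2'$ and $4'$ are behind and only $2$ and $4$ are ahead.

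Next we show that four voters are necessary.

\begin{theorem}\label{thm:three}
If $\calR$ is GreedyPAV or \phr, then $\ell_\calR(3,k)$ is bounded by an absolute constant.
\end{theorem}
\begin{proof}
Let $E$ and $E'$ have three voters and differ in one approval. In each, run the rule until it has ranked all the candidates. Call two sets \emph{close} if their symmetric difference has size $O(1)$. If every prefix of one sequence is close to some prefix of another, then their prefixes of equal length are close as well. So it suffices to match each prefix in $E$ with some prefix in $E'$. This is immediate for prefixes that contain all approved candidates.

The \emph{key} of an approved candidate is the time of its purchase (\phr) or the reciprocal of its score when elected (GreedyPAV). Keys are nondecreasing along the ranking. Clones have distinct keys, so at most seven candidates share a key. Thus it suffices to show that, for every $\theta$, the sets of candidates with key at most $\theta$ in $E$ and in $E'$ are close. Since clones are elected in the tie-breaking order, we may equally compare the numbers of such candidates of each type.

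We call candidates triples, pairs, or singletons, by their number of supporters. By Lemma~\ref{lem:dom}, the triples come first, and a voter's singletons come after all her pairs. In particular, singletons affect neither the order nor the keys of pairs.

\emph{GreedyPAV.} Among pairs, the rule prefers those that omit the most satisfied voter. So it always takes a least used type among the remaining types of pairs. When the $j$-th pair of some type is elected, another type with $a$ pairs has therefore been used $\min(a,j-1)$ or $\min(a,j)$ times. When a voter's $j$-th singleton is elected, her satisfaction is $j-1$ plus her number of pairs and triples.

Hence, for every type, the satisfaction of each supporter at the moment when the $j$-th candidate of this type is elected differs by $O(1)$ between $E$ and $E'$. It also grows by at least one with $j$. So the $j$-th key of the type in either election is at most its $(j+O(1))$-th key in the other, whenever both exist. This gives the claim.

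\emph{\phr.} If there are $t$ triples, then at time $t/3$ they are all bought and nobody has money. After a pair is bought, its two supporters have nothing. If the third voter has money, then the pairs of the other two types are tied and beat those of the same type. So the rule buys the first remaining pair whose type differs from the previous one, as long as there is one. The gaps between these purchases satisfy $\gamma_1=1/2$ and $\gamma_{i+1}=(1-\gamma_i)/2$, and after the $i$-th purchase the third voter indeed has $\gamma_i>0$.

We describe this process by scanning the pairs in the tie-breaking order, as in the majority algorithm of Fischer and Salzberg~\cite{fs82}. In state $(x,b)$, the last pair bought has type $x$, and the scanned pairs that still \emph{wait} are the last $b$ scanned ones of type $x$. Scanning type $x$ leads to $(x,b+1)$. A scanned pair of type $y\ne x$ is bought at once. If $b=0$, this leads to $(y,0)$. Otherwise the first waiting pair is bought next, which leads to $(x,b-1)$. When the scan ends, the waiting pairs are bought in order.

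Join three rays at a common origin, one for each type, and place $(x,b)$ on ray $x$ at distance $b+\frac12$ from the origin. After the first pair, scanning type $y$ always moves the state by distance one toward the far end of ray $y$. Such a move does not increase the distance between two points of a tree. The sequences scanned in $E$ and $E'$ differ by at most one insertion, so the two states stay at distance $O(1)$. Hence the two waiting sets are close throughout. It follows that, for each $i$, the sets of the first $i$ pairs bought are close, and that the number $q$ of pairs bought during the scan differs by $O(1)$.

The $i$-th pair is bought at time
\[
 t/3+\min(i,q)/3+\max(i-q,0)/2+O(1),
\]
which gives the claim for pairs. Each voter pays for at least one of any two consecutive pairs bought during the scan. So a voter who approves $b_v$ of the finally waiting pairs buys her $j$-th singleton at time $(t+q)/3+b_v/2+j+O(1)$. This gives the claim for singletons.
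\end{proof}

Under PAV, the election from Theorem~\ref{thm:four} is harmless, because a pair of members of types $12$ and $34$ can be exchanged for a pair of types $13$ and $24$ at no loss. In general, the level of PAV is governed by the size of such minimal exchanges.

\begin{theorem}\label{thm:pav}
We have $\max_k\ell_{\mathrm{PAV}}(n,k)=n^{(1/2+o(1))n}$. In particular, $\ell_{\mathrm{PAV}}(n,k)=k$ requires $n\ge(2-o(1))\log k/\log\log k$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let the operation concern candidate $c$. Let $W$ win in $E$, and let $W'$ be a winner in $E'$ closest to $W$. Denote the respective satisfactions by $u_v$ and $u'_v$. Apart from $c$, no type occurs in both $W\setminus W'$ and $W'\setminus W$, or else exchanging two clones would bring $W'$ closer.

We form an integer vector $g$ with $D=2^n+n+2$ coordinates. For each type, it records the number of candidates of this type in $W'\setminus\{c\}$ minus their number in $W\setminus\{c\}$. One coordinate is $-1$ if $c\in W$, another is $1$ if $c\in W'$, and these two are $0$ otherwise. Finally, $g_v=u'_v-u_v$ for each voter $v$. Counting the seats and the satisfaction of each voter shows that $g$ solves $n+1$ homogeneous equations with coefficients in $\{-1,0,1\}$.

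By Carath\'eodory's theorem, $g=\sum_i\mu_ih_i$ with at most $D$ terms, where $\mu_i>0$ and each $h_i$ is a nonzero solution of minimal support whose nonzero entries have the same signs as in $g$. By Cramer's rule and Hadamard's inequality, we can take $h_i$ integral, with at most $n+2$ nonzero entries, each at most $(n+1)^{(n+1)/2}$ in absolute value.

Suppose that some $\mu_i>1$, and let $h=h_i$. Then $h$ vanishes on the two coordinates of $c$. So it describes nonempty sets $X\subseteq W\setminus W'$ and $X'\subseteq W'\setminus W$, of equal size and avoiding $c$, such that replacing $X$ with $X'$ changes the satisfaction of each voter $v$ by $h_v$. As $h_v$ lies between $0$ and $u'_v-u_v$, concavity gives
\[
 H(u_v+h_v)+H(u'_v-h_v)\ge H(u_v)+H(u'_v).
\]
The replacement cannot improve $W$ in $E$. Hence $(W'\setminus X')\cup X$ wins in $E'$, contrary to the choice of $W'$. Thus all $\mu_i\le1$, and $|W\setminus W'|\le\|g\|_1\le D(n+2)(n+1)^{(n+1)/2}$.

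\emph{Lower bound.} Alon and V\~u~\cite{av97} proved that there are invertible $r\times r$ matrices $A$ with entries in $\{0,1\}$ such that $A^{-1}$ has an entry of absolute value $\chi=r^{(1/2+o(1))r}$. Let this entry be in $x=A^{-1}e_j$. Consider the $r+2$ points given by the columns of $A$, by $e_j$, and by $0$. Their affine dependencies are the multiples of $(x,-1,1-\sum_ix_i)$, so each nonzero integral one has $\ell_1$-norm at least $\chi$. We view these points as types over $r$ voters, and we first equalize their sizes.

Complementing a coordinate preserves affine dependencies. Complement each one with probability $1/2$. By Hoeffding's inequality, with positive probability all $r+2$ sizes are then within $a=\lceil\sqrt{r\ln(r+2)}\rceil$ of $r/2$. Add $t=2a+2$ voters, and pad each type with between $1$ and $t-1$ of them, so that all types have the same size $s<r+t-1$. Then add $t-1$ variants of the first type, which have size $s$ and differ only in the padding, so that the first type and its variants are affinely independent.

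We now have $r+t+1$ types that affinely span a hyperplane of $\mathbb R^{r+t}$. So their integral affine dependencies are the integer multiples of a single vector $g$. Merging the first type with its variants turns $g$ into a nonzero integral dependency of the original points. Hence $\|g\|_1\ge\chi$.

For each type $S$, create $|g_S|$ candidates. Put them in a set $X$ if $g_S>0$ and in a set $X'$ otherwise. Then $|X|=|X'|\ge\chi/2$, and each voter $v$ approves the same number $a_v$ of candidates in $X$ as in $X'$. For each $v$, create $a_v$ further candidates approved by everyone except $v$. Let $Z$ be the set of all these, and let $k=|Z|+|X|$.

Both $Z\cup X$ and $Z\cup X'$ give every voter satisfaction $|Z|$. No committee has a larger total satisfaction, and committees that do not contain $Z$ have a smaller one. Since $H$ is increasing and strictly concave, every winner contains $Z$ and gives every voter satisfaction $|Z|$. Its type counts thus differ from those of $Z\cup X'$ by an integer multiple of $g$. So these two committees are the only winners.

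Removing an approval from a member of $X'$ leaves $Z\cup X$ as the only winner. So does adding an approval for a member of $X$ to the empty ballot of one extra voter. We used $r+t+1=(1+o(1))r$ voters, which gives the bound.
\end{proof}

\section{Robustness Radius: Complexity Results}

We begin with what a small electorate does allow.

\begin{proposition}\label{prop:alg}
For GreedyPAV and \phr, and for either operation, \textsc{Robustness-Radius} is solvable in time $(mn)^{n+O(1)}$. It is FPT in $n$ if clones are consecutive in the tie-breaking order.
\end{proposition}
\begin{proof}
We claim that if the committee can be changed at all, then $n$ operations suffice. By Lemma~\ref{lem:dom}, unanimously approved candidates are elected first. If some winner is not unanimous, then making any loser unanimous changes the committee. Otherwise, additions change it only if a loser that precedes some winner in the tie-breaking order becomes unanimous, and this alone suffices. Removals are symmetric, as unapproved candidates come last. Exhaustive search now gives the first bound.

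For the second one, split each class of clones into two intervals, the winners and the losers. By Lemma~\ref{lem:dom}, a modified candidate is never tied with its unmodified former clones. So, within each interval, we may move the modifications to the first candidates, keeping their order. This changes the resulting committee only by a permutation of $C$ that fixes the original committee. Hence it suffices to try modifying the first $n$ candidates in each of at most $2^{n+1}$ intervals.
\end{proof}

A hardness proof must therefore use the tie-breaking order to store its input. We reduce from the following $\wtwo$-hard problem~\cite{cygan15}.

\begin{definition}
An instance of \textsc{Set-Cover} consists of sets $S_1,\ldots,S_s\subseteq[r]$ and a parameter $\kappa\ge1$. We ask if there is a \emph{cover}, that is, at most $\kappa$ of the sets whose union is $[r]$.
\end{definition}

Both reductions build an election with a special candidate $p$, committee size $m-1$, and a number of voters that depends only on $\kappa$. We prove two properties:
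\begin{enumerate}
\item[(P1)] If there is no cover, then $p$ loses after any at most $\kappa$ additions, and after any at most $\kappa$ removals.
\item[(P2)] If there is a cover, then $p$ wins after some $\kappa$ additions, and after some $\kappa$ removals.
\end{enumerate}
We then finish as in~\cite{fgk22}. If $p$ wins without any operations, then a cover exists by (P1), and we output a fixed yes-instance. Otherwise we output the election with budget $\kappa$. We call a candidate \emph{modified}, and a voter \emph{touched}, if some operation involves them.

\subsection{List Machines}

Our elections simulate a simple device. A \emph{list machine} is a sequence of lists of labeled items, where different lists use different labels. A label may \emph{block} some labels of later lists. Each list consists of a main part followed by \lab{idle} items, which neither block nor are blocked. To block a list means to block all labels of its main part. The last list is the \emph{output}, and its main part consists of \lab{yes} items.

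To model faults, some items may be \emph{marked}. A run proceeds in rounds, and in each round one item is taken from each list, in order. This item is either an arbitrary marked one, or the first unmarked one that is not blocked by an item taken earlier in the round. The run ends after the first round that leaves the output without unmarked \lab{yes} items (it \emph{accepts}) or without unmarked \lab{idle} items (it \emph{rejects}).

\begin{lemma}\label{lem:machine}
Given a \textsc{Set-Cover} instance and $F\ge\kappa$, let $L=1000F$, $X=3L(s+1)$, and $T=3X(r+2)$. Let $R\ge100T$ be a multiple of $100$. In time polynomial in $R$, one can build a list machine with $2\kappa+3$ lists of $R$ items each, including $R/4$ \lab{yes} items. Its labels and blocking relation depend only on $\kappa$, the first $\kappa$ lists are never blocked, and runs with at most $F$ marked items satisfy the following:
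\begin{enumerate}
\item[(a)] In each of the first $0.8R$ rounds of a run, every list has an unmarked \lab{idle} item.
\item[(b)] If there is no cover, then every run rejects within $0.8R$ rounds, leaving at least $R/5$ unmarked \lab{yes} items.
\item[(c)] If there is a cover, then one can mark one item in each of the first $\kappa$ lists so that the run that never takes them accepts within $0.51R$ rounds. For another choice of such items, the same holds for the run that takes them in the first round.
\end{enumerate}
\end{lemma}
\begin{proof}
The main parts of the lists are as follows, and \lab{idle} items fill each list to length $R$.
\begin{enumerate}
\item There are $\kappa$ \emph{selectors}, with $2X$ items each. The items at even positions of the $i$-th selector block the $i$-th reader.
\item The \emph{clock} has $0.9R$ items. Those at even positions up to $2X$ block all readers. Those at positions up to $T$ block \lab{yes}, \lab{shut}, and \lab{open}. They also block \lab{count}, except in the \emph{windows} $2X+3Xe+[L]$, for $e\in[r]$. For $t\ge1$, the item at position $T+t$ blocks \lab{yes} if $\lceil t/L\rceil$ is even, and it blocks nothing else.
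\item There are $\kappa$ \emph{readers}, with $0.9R$ items each. Whenever $e\in S_j$, the items at positions $3Xe+3Lj+[L]$ are \emph{hits}, which block the monitor. The other items block nothing.
\item The \emph{monitor} has $0.9R$ items. The first $L$ are \lab{count} items. The one at position $L+t$ is \lab{shut} if $\lceil t/L\rceil$ is odd, and \lab{open} otherwise. Label \lab{shut} blocks \lab{yes}.
\item The output has $R/4$ \lab{yes} items.
\end{enumerate}
Intuitively, a fault in a selector sets the offset of a reader, and this offset names a set. An uncovered element shifts the monitor by $L$, after which the monitor and the clock block the output at complementary times.

Call a round \emph{regular} if no marked item is taken in it. All but at most $F$ rounds are regular. Every list gives up the unmarked items of its main part in order. In a regular round $t$, the clock and the selectors give items at positions within $F$ of $t$. So readers are not blocked in regular rounds after round $2X+F$. Let $x_i\le2X$ be the number of unmarked main items taken from reader $i$ in the first $2X$ rounds. In a regular round $2X+t$ with $t>F$, this reader gives a position in
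\begin{equation}\label{eq:reader}
 [\,x_i+t-2F,\ x_i+t+F\,].
\end{equation}
In particular, there are no hits in regular rounds after round $T$, and the monitor is not blocked in regular rounds after round $T+F$.

Thus, in the first $0.8R$ rounds, the clock, each reader, and the monitor use at most $T+2F<0.1R-F$ unmarked \lab{idle} items. Each selector has more than $0.8R+F$ \lab{idle} items. This proves (a).

For (b), fix $e\in[r]$ and consider the regular rounds $2X+t$ with $3Xe+F<t\le3Xe+L-F$. There are at least $L-3F$ of them, and in each the clock is in the window of $e$. Suppose that in one of them reader $i$ gives a hit that encodes $e'\in S_j$. By~\eqref{eq:reader},
\[
 |3X(e-e')+x_i-3Lj|<L+F.
\]
Since $|x_i-3Lj|\le2X$, we get $e'=e$ and $|x_i-3Lj|<1.5L$. So $x_i$ determines $j$. As there is no cover, for some $e$ none of these rounds has a hit.

Therefore, by round $T$, the monitor gives at least $L-3F$ unmarked main items. It gives at most $L+2F$, because \lab{shut} and \lab{open} are blocked in regular rounds up to $T-F$. In a regular round $T+t$ with $t>F$, its position is thus within $5F$ of $L+t$. If $t$ is at distance more than $5F$ from every multiple of $L$, then either the monitor or the clock blocks \lab{yes}. So the first $0.8R$ rounds take at most
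\[
 T+F+(10F+1)(R/L+1)\le0.04R
\]
\lab{yes} items. The output has $0.75R$ \lab{idle} items and $F\le0.01R$, so (b) follows.

For (c), let $S_{j_1},\ldots,S_{j_\kappa}$ be a cover (possibly with repetitions), and let $x_i=3Lj_i$. In selector $i$, either mark item $2x_i+1$ and never take it, or mark item $2(X-x_i)$ and take it first. The former shifts the items after it by one round, and the latter shifts those before it. In both cases, reader $i$ is unblocked in exactly $x_i$ of the first $2X$ rounds, and in all later ones. So every round of every window has a hit, and the monitor is idle until round $T$. In round $T+t$ it gives position $t$, so it blocks \lab{yes} exactly when the clock does. The run accepts by round $T+R/2$.
\end{proof}

From now on, we use this machine with $P_0=2\kappa+3$ lists and with $F=\kappa+(2\kappa+1)P_0$.

\subsection{Hardness}

\begin{theorem}\label{thm:phr}
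\phr-\textsc{Add-Robustness-Radius} and \phr-\textsc{Remove-Robustness-Radius} are $\wtwo$-hard when parameterized by the number of voters.
\end{theorem}
\begin{proof}
Append to the machine a \emph{reset} list of $R$ items, so that there are $P=P_0+1$ lists. The candidates are all the items, in the order of the lists, followed by $p$. There are three kinds of voters:
\begin{enumerate}
\item For each pair of labels such that one blocks the other, a \emph{control} voter approves the items with these two labels. We add further control voters, each approving the items of one label, so that all labels of the machine have equally many. At least one of these further voters, called $v^*$, belongs to \lab{yes}. Voter $v^*$ also approves $p$ and the first $0.9R$ reset items. Every other control voter approves all reset items. Let $h$ be the number of control voters.
\item List $i$ has $G_i=(4P^2+P-i)G$ \emph{private} voters, who approve exactly its items. Here $G=5(h+\kappa)\Lambda$ and $\Lambda=(2F+2)P$.
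\item There are $K$ \emph{common} voters, who approve all items. Writing $\gamma=1/(K-\kappa)$, we choose $K\ge3\kappa$ so large that $(n-K+\kappa)\Lambda\gamma\le1/4$.
\end{enumerate}
The number $n$ of voters depends only on $\kappa$. We take $R=100(T+n)$. Consider the election after at most $\kappa$ operations.

\emph{The lists take turns.} Suppose that so far fewer than $PR$ purchases were made, that they went through the lists cyclically, and that $v^*$ paid at least once in every $\Lambda$ consecutive purchases. We show that the next purchase is from the list that is due. Every other voter approves all but at most $\kappa$ items of some list, so she also pays at least once in every $\Lambda$ purchases.

The untouched common voters ensure that the gap before each purchase is at most $\gamma$. So no voter holds more than $\Lambda\gamma$. All the voters other than the untouched common ones jointly hold at most $1/4$. Hence $p$ is not affordable, and each gap is at least $3/(4K)\ge\gamma/2$.

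Let $A_i\le P\gamma$ be the time from the last purchase in list $i$ (or from the start) to the next purchase overall. At that moment, the supporters of an item of list $i$ hold $G_iA_i$, plus an amount that is the same for all items, plus an error of at most $(h+\kappa)\Lambda\gamma=G\gamma/5$. Let $i$ be the list that is due, and let $j\ne i$. If nothing has been bought from $j$, then $i<j$ and $A_i=A_j$, so $G_iA_i-G_jA_j\ge G\gamma/2$. Otherwise $A_i\ge A_j+\gamma/2$, and
\[
 G_iA_i-G_jA_j\ge4P^2G\cdot\gamma/2-PG\cdot P\gamma\ge G\gamma.
\]
In both cases the difference exceeds twice the error, as required.

By Lemma~\ref{lem:dom}, in each of the first $0.8R$ rounds the reset item bought is modified or is approved by all control voters. So the assumption on $v^*$ holds in these rounds.

\emph{The rule simulates the machine.} Mark the modified items of the machine. If a modified item is bought in one of the first $0.8R$ rounds, then also mark the machine's items bought in this round and in the next. This marks at most $F$ items.

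Each of the other rounds among the first $0.8R$ begins with all control voters having no money. The unmodified items of a list of the machine differ only in their control voters, and they have equally many. The control voters who have not paid in this round are equally rich, and those who have paid are strictly poorer. An item has a control voter of the latter kind exactly if it is blocked. By Lemma~\ref{lem:machine}(a), an unblocked unmodified item exists, so the rule buys the first such item. By induction, the purchases form a run of the machine until this run ends or $0.8R$ rounds pass. If no control voter is touched, then it suffices to mark the modified items.

\emph{Proof of (P1).} By Lemma~\ref{lem:machine}(b), the run rejects within $0.8R$ rounds. Afterwards, all but at most $F$ of the remaining output items are unmodified \lab{yes} items. So $v^*$ pays in all but at most $\kappa+F\le2F$ rounds in total, and the assumption on $v^*$ continues to hold. All $PR$ items are bought before $p$.

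\emph{Proof of (P2).} Take the selector items from Lemma~\ref{lem:machine}(c). For \textsc{Remove}, each of them loses the approval of a common voter, so it is not bought during the run. For \textsc{Add}, each gains the approval of a private voter of the reset list, so it is bought in the first round. In both cases the run accepts, and all \lab{yes} items are bought.

After round $0.9R$, the only unelected candidate that $v^*$ approves is $p$, and she buys it one time unit later. After that round the voters hold less than $n$ in total, so at most $2n$ further purchases precede that of $p$. Since $0.1PR>2n$ items remained, $p$ wins.
\end{proof}

GreedyPAV needs two more ideas. First, satisfaction is never reset, so one stray approval could break the ties that drive the machine forever. We add candidates that move any such surplus to voters who do not matter. Second, the outcome of the run must decide whether $p$ wins, even though all other candidates get elected in either case. We create a temporary period in which $p$ beats the output's \lab{idle} items but not its \lab{yes} items. The proof is in the appendix.

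\begin{theorem}\label{thm:gpav}
GreedyPAV-\textsc{Add-Robustness-Radius} and GreedyPAV-\textsc{Remove-Robustness-Radius} are $\wtwo$-hard when parameterized by the number of voters.
\end{theorem}

\section{Summary}

We have shown that small electorates separate PAV from its greedy substitutes. For PAV, fixing the number of voters bounds the robustness level, and \textsc{Robustness-Radius} is FPT. For GreedyPAV and \phr, the level is $k$ from four voters on, and the problem is $\wtwo$-hard for arbitrary tie-breaking orders. We have not determined the best constant for three voters, the level of PAV for each particular pair $(n,k)$, or the parameterized complexity of the radius under parallel-universes tie-breaking.

\appendix

\section{Proof of Theorem~\ref{thm:gpav}}

\begin{proof}
Let $\sigma=(P_0+2)(\kappa+1)$, $\rho=\sigma+P_0+50$, and $\eta=1/(200\rho)$. We choose integers $q$, $w$, $G$, and $R$ in this order, each sufficiently large in terms of $\kappa$ and the preceding ones. The first three depend only on $\kappa$. The last one must also satisfy the conditions of Lemma~\ref{lem:machine}, so $R\le f(\kappa)\,rs$ suffices for a computable $f$. Let $U=2\rho R$.

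\paragraph{The election.}
For each pair of labels such that one blocks the other, $81\kappa$ \emph{control} voters approve the items with these two labels. We add control voters, each approving one label, until all labels have the same number $c$ of them. We also add $2\kappa$ control voters, called \emph{buffers}, who approve no item of the machine. Let $h$ be the total number of control voters. The tie-breaking order starts with the following lists, and $P$ denotes their number:
\begin{enumerate}
\item The lists of the machine, with $hR$ more \lab{idle} items in the output. The output's \lab{idle} items are interchangeable, and we regard the first $0.75R$ of them to be elected as those of the machine.
\item The \emph{mirror}, with $2R$ items.
\item $\rho-1$ \emph{left feeders}, one with $0.81R$ items and the others with $hR$ items.
\item $\rho-1$ \emph{right feeders}, with $0.85R$ items each.
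\item $\rho h-P_0c$ \emph{balancers}. For each control voter, each balancer has $R$ items that she approves and no other control voter does. The buffers' items come first.
\end{enumerate}
A group $Q$ of $q$ voters approves the \lab{yes} items, half of the mirror, and the left feeders. A group $Q'$ of $q$ voters approves the output's \lab{idle} items, the other half of the mirror, and the right feeders.

So far, all items of list $i$ have the same number $w_i$ of supporters, and $\sum_iw_i=\rho(h+2q)$. Let $w\ge2\max_iw_i$ be a multiple of $\rho$. We add \emph{dummy} voters, each approving exactly $\rho$ whole lists, so that every item has $w$ supporters. To this end, write each index $i$ consecutively $w-w_i$ times. The resulting sequence has length $\rho D$ for an integer $D$, and $D\ge w$ because $P\ge2\rho$. Dummy $j\in[D]$ approves the lists at positions $j,j+D,j+2D,\ldots$, which are distinct. We call all voters introduced so far \emph{shared}.

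Each list also has $PG$ \emph{private} voters, who approve its items. There are $U+1$ \emph{opening} candidates. Of these, $U$ are approved by everyone. The remaining one is approved by $\kappa$ buffers, by $9\kappa$ voters of $Q'$, and by $(i-1)G$ private voters of each list $i$. Finally, $p$ is approved by $Q$, by the dummies of the output, and by all but $3\kappa h$ private voters of the output.

The number of voters depends only on $\kappa$. Consider the election after at most $\kappa$ additions or at most $\kappa$ removals. All claims below concern the iterations before $p$ is elected.

\paragraph{The opening.}
While only opening candidates are elected, satisfactions differ by at most $\kappa+1$. So the voters' contributions to scores are within a factor of $\kappa+2$ of each other. Each opening candidate has at least $GP(P-1)/2-\kappa$ supporters, and each other candidate has at most $2PG$. As $P\ge4\kappa+100$, all opening candidates are elected first. From then on, each voter contributes at most $2/U$ to a score.

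During the next $\kappa$ iterations, all satisfactions are within $\kappa+1$ of $U$. Since $U$ is large, more supporters then means a higher score. So the items that gained approvals are elected right after the opening. We call them \emph{early} items.

A private voter always contributes at least $1/(hU)$. So the private voters of the output who do not approve $p$ contribute at least $3\kappa/U$, whereas the operations shift a comparison of two candidates by at most $2\kappa/U$. This gives the following:
\begin{enumerate}
\item[($*$)] Every \lab{yes} item has a higher score than $p$. If each voter of $Q$ is at least as satisfied as each voter of $Q'$, then so does every output item.
\end{enumerate}

\paragraph{The lists advance together.}
Let $t_i$ be the number of elected items of list $i$. An item of list $i$ has score at least $(PG-\kappa)/(U+t_i+2)$ and at most $PG/(U+t_i+1)+2(w+\kappa)/U$. If $t_i\ge t_j+\eta R-1$, then each remaining item of $j$ beats each item of $i$ by at least
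\[
 \frac{PG(\eta R-2)}{(hU)^2}-\frac{2w+3\kappa}{U}.
\]
This is positive for large $G$, since $U=2\rho R$. Hence:
\begin{enumerate}
\item[($**$)] At all times, $t_i\le t_j+\eta R$ unless list $j$ is exhausted.
\end{enumerate}
The output has $(h+1)R$ items and each other list has at most $hR$, so the output is exhausted last.

\paragraph{The rule simulates the machine.}
We assign the $t$-th elected item of each list to round $t$. Early items thus belong to the first $\kappa$ rounds. Mark the machine's items that are modified or belong to the first $2\kappa+1$ rounds; there are at most $F$ of them. We prove the following by a joint induction, until the machine's run ends or $0.8R$ rounds pass:
\begin{enumerate}
\item[(i)] Apart from early items, only unmodified items are elected, round by round and in the order of the lists.
\item[(ii)] The satisfactions of control voters differ by at most $\sigma$. At the end of each round $t\ge\kappa+1$, the control voters other than buffers are equally satisfied.
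\item[(iii)] Let $d$ be the number of elected output and mirror items that belong to $Q$, minus the number of those that belong to $Q'$. Then $|d|\le2\kappa$, and $d=0$ at the end of each round $t\ge2\kappa$.
\item[(iv)] The elected items of the machine form a run.
\end{enumerate}
During this time every list has unmodified items, and the output has unmodified items of both labels. By ($*$), $p$ is not elected.

A complete round adds $\rho h$ to the total satisfaction of the control voters. Up to the operations, it adds $\rho$ to that of each dummy, and $2\rho$ to the sum for a voter of $Q$ and a voter of $Q'$. So the induction hypothesis implies that in round $t$ every shared voter has satisfaction within $3\rho$ of $U+\rho t$. All satisfactions lie between $U-\kappa$ and $2U-2$. In this range, one more unit of satisfaction lowers a voter's contribution by between $\varepsilon/4$ and $2\varepsilon$, where $\varepsilon=1/U^2$.

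For (i), note that if no voter were touched, the private voters of list $i$ would contribute
\[
 \pi_i(t_i)=\frac{(P-i+1)G}{U+t_i+1}+\frac{(i-1)G}{U+t_i+2}.
\]
The sequence $\pi_1(0),\ldots,\pi_P(0),\pi_1(1),\ldots$ decreases by at least $G\varepsilon/4$ at each step. For an unmodified item, the operations change the private contribution by at most $2\kappa\varepsilon$. The shared contributions of two unmodified items differ by at most $12w\rho\varepsilon$. For large $G$, the best unmodified item is therefore in the list that is due. An item that lost an approval has lost at least $1/(2U)>12w\rho\varepsilon$, so it is beaten by the unmodified items of its list.

For (ii), note that each balancer elects an item of a least satisfied control voter, preferring buffers. This cannot increase the spread of their satisfactions, except from $0$ to $1$. After the opening, the spread is at most $\kappa+1$. Each early item and each item of the machine adds at most one to it. So it is at most $\sigma$ through round $\kappa+1$, and by induction at most $P_0+1$ in later rounds.

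At the end of a round $t\ge\kappa+1$, the total satisfaction of the control voters is $h(U+\rho t)+z$. Here $0\le z\le2\kappa$, because the last opening candidate contributes $\kappa$ and the operations change this by at most $\kappa$. There are at least $\sigma h+2\kappa$ balancers. So before the last $z$ of them the spread is at most one, and by divisibility it is zero. The last $z$ balancers then serve $z$ distinct buffers, which proves (ii).

For (iii), we have $|d|\le2\kappa$ during the first $\kappa$ rounds, and $d$ is even after them. In later rounds, all feeders have equal counts at the turns of the output and of the mirror. If $d\ne0$ at such a turn, then the group that is behind contributes at least $(q/4-20\kappa)\varepsilon$ more than the other. The control voters shift the comparison by at most $2c\sigma\varepsilon$. For large $q$, the elected item thus moves $d$ toward zero. So each round reduces a nonzero $|d|$ by two, and restores $d=0$ otherwise.

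For (iv), consider a round after the first $2\kappa+1$. By (ii), the control voters of the machine's labels start it with equal satisfaction. An item is blocked exactly if some of its control voters have gained satisfaction during the round. The unmodified items of a list other than the output differ only in control voters. So the rule elects the first unblocked one, which exists by Lemma~\ref{lem:machine}(a).

At the output's turn we have $d=0$. Due to the $9\kappa$ voters of $Q'$ who approve the last opening candidate, and allowing for the operations, $Q$ contributes more than $Q'$ by between $\kappa\varepsilon/4$ and $20\kappa\varepsilon$. Being blocked costs \lab{yes} at least $81\kappa\varepsilon/4>20\kappa\varepsilon$. So a \lab{yes} item is elected exactly if it is not blocked. This completes the induction.

If only one item in each selector is modified and only private voters are touched, then the equalities in (ii) and (iii) hold from the start. In this case it suffices to mark the modified items.

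\paragraph{Proof of (P1).}
By Lemma~\ref{lem:machine}(b), the run rejects with at least $R/5$ \lab{yes} items left. This cannot happen before round $0.75R-F$. So a \lab{yes} item remains while the output's count $t$ is below $0.94R$, and by ($*$) it beats $p$.

Now let $t\ge0.94R$, and put $t'=\min(t-\eta R,hR)$. Then $t'\ge0.93R$ and $t\le t'+R$. By ($**$), the long left feeders have given at least $(\rho-2)t'$ items to $Q$. All the lists together have given at most $0.85(\rho-1)R+R+t$ items to $Q'$. The difference is at least $(0.08\rho-3.94)R>R$, since $\rho\ge69$. This exceeds the effects of the opening and of the operations. By ($*$), every remaining output item beats $p$. The output is exhausted last, so $p$ loses.

\paragraph{Proof of (P2).}
Take the selector items from Lemma~\ref{lem:machine}(c). For \textsc{Remove}, each of them loses the approval of a private voter. For \textsc{Add}, each gains the approval of a private voter of the mirror. By (i) and (iv), the run accepts in some round $t_0\le0.51R$. At the end of this round, no \lab{yes} item is left, and each voter of $Q'$ is at least as satisfied as each voter of $Q$.

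Suppose that $p$ loses. Consider the iteration in which the output's count grows from $t=0.85R$ to $t+1$. By ($**$), since round $t_0$ each voter of $Q$ has gained at most
\[
 (0.81R-t_0)+(\rho-1)(t+\eta R-t_0)
\]
from the left feeders and the mirror. Each voter of $Q'$ has gained at least
\[
 (t-t_0)+(\rho-1)(t-\eta R-t_0)
\]
from the output and the right feeders. The difference is at least $0.03R$, and all these satisfactions are still below $2U-2$. So $Q$ contributes at least $0.03Rq\varepsilon/4=0.03q/(8\rho U)$ more than $Q'$.

The item being elected is \lab{idle}. Apart from $Q'$, its supporters who do not approve $p$ contribute at most $2(3\kappa h+c)/U$. For large $q$, candidate $p$ therefore has a higher score than this item, a contradiction.
\end{proof}

\end{document}
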